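\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathcal R}
\newcommand{\NN}{\mathcal N}
\newcommand{\Nt}{N_{\rm tar}}
\newcommand{\Lt}{L_{\rm tar}}

\title{A short proof that deep neural networks yield regularization for ill-posed inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the regularization theorem of Zhu, Wang and Zhang for expanding deep neural networks. For two algorithms stopped by a discrepancy principle, the theorem asserts existence of minimizers, finite termination with bounds on the final width and depth, and convergence for vanishing noise. We obtain all of these conclusions under the original hypotheses, for both algorithms at once, from two scalar inequalities and one elementary lemma on minimizing sequences. Existence and convergence are two instances of that lemma. The argument also shows that the first algorithm converges without any freezing of its expansion schedule.
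\end{abstract}

\section{Introduction}

Many problems in imaging and parameter identification ask for a function $f^\dagger$ that can be observed only through an operator equation
\begin{equation}\label{eq:op}
A(f)=g
\end{equation}
between Banach spaces. The available datum is an element $g^\delta$ with $\|g^\delta-g\|_{\Y}\le\delta$. Since $A$ need not have a continuous inverse, a small residual does not by itself give a small error. The classical remedy is to confine the approximate solutions to a compact set \cite{T43}, usually through a penalty whose weight is chosen by a discrepancy principle \cite{M66,EHN}. The penalty can be combined with finite-dimensional ansatz spaces \cite{PRS}, and the weight and the discretization level can then be selected together \cite{ADZ}. The method of extending compacts instead enlarges a compact search set until the data are fitted \cite{DY}.

Neural networks supply nonlinear search sets. Their regularizing effect was observed for the deep image prior \cite{UVL} and studied in \cite{DKMO}. For one hidden layer, Wang et al.\ \cite{shallow} proved that selecting the width by the discrepancy principle gives a regularization method. Zhu, Wang and Zhang \cite[Theorem~3]{ZWZ} extended this to networks that grow in both width and depth. They treat one algorithm that uses a known bound on the network parameters and another that searches for such a bound.

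Their proof is the only one of this theorem known to us. It compares a minimizer with an approximating network three times. It also extracts subsequences four times, and matches weak with strong limits in three different spaces. This suggests a question: \emph{how much of this work does the theorem require?} The contributions of this paper are the following.

\begin{itemize}
\item We view the reconstructions as a minimizing sequence for the noise-free residual. Existence and convergence then come from the same lemma, so one subsequence is extracted and no limits have to be matched.
\item We make one comparison, always with the approximant of the current architecture. It gives termination of both algorithms and the bound on the penalty. Nestedness of the network classes and monotonicity of the radius bound are not used.
\item We use one lower bound on the penalty weight, valid for every architecture and noise level. It serves both existence and convergence, and it settles two points left implicit in \cite{ZWZ}.
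\end{itemize}

The ingredients have earlier sources. The lemma is the direct method of the calculus of variations together with Tikhonov's compactness argument \cite{T43}. Comparison with an approximant is standard \cite{PRS,ADZ}. Its use for networks, and the idea of bounding the weight through the size of the final network, come from \cite{shallow,ZWZ}. What is new is the reduction of the whole theorem to these three steps, each proved once.

Section~\ref{sec:prelim} fixes the notation and the network classes. Section~\ref{sec:frame} states the hypotheses, the algorithms and the theorem, and gives the proof. Section~\ref{sec:concl} concludes, and Appendix~\ref{app} proves the lemma.

\section{Preliminaries}\label{sec:prelim}

The setting is that of \cite{ZWZ}, whose numbering of assumptions and algorithms we keep. No result of that paper is used.

\subsection{Notation}

Pairs are ordered componentwise, so $(N,L)\le(N',L')$ means $N\le N'$ and $L\le L'$. Weak convergence is written $\rightharpoonup$. We use four textbook facts about Banach spaces; see \cite[Chapter~3]{Brezis} and \cite[Proposition~VI.3.3]{Conway}. A bounded sequence in a reflexive space has a weakly convergent subsequence. The norm is weakly lower semicontinuous. A bounded linear map is continuous for the weak topologies. A compact linear map sends weakly convergent sequences to norm convergent ones.

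\subsection{Deep neural networks with bounded parameters}

Let $\Omega\subset\mathbb R^d$ be a bounded domain and $\sigma$ a continuous activation function, acting componentwise. For $N,L\in\mathbb N^+$ and $r>0$, the class $\NN(N,L,r)$ consists of the scalar functions
\[
T_{K+1}\circ\sigma\circ T_K\circ\dots\circ\sigma\circ T_1\quad\text{on }\overline\Omega,\qquad 1\le K\le L.
\]
Here the $T_\ell$ are affine, each hidden layer has at most $N$ neurons, and the vector of all weights and biases has norm at most $r$.

\subsection{Approximation property}

Let $\X_1$ be a Banach space of functions on $\Omega$, and let $f^\dagger\in\mathcal F\subset\X_1$.

\begin{assumption}[Approximability]\label{A1}
There are $N_{\min},L_{\min}\in\mathbb N^+$ and numbers $\E_{N,L}\ge0$, indexed by $(N,L)\ge(N_{\min},L_{\min})$, which are nonincreasing in each index and tend to $0$ as $N,L\to\infty$. For each such pair and each $f\in\mathcal F$, some $\phi\in\bigcup_{r>0}\NN(N,L,r)$ satisfies $\|f-\phi\|_{\X_1}\le\E_{N,L}$.
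\end{assumption}

\section{A unified analysis of expanding neural network methods}\label{sec:frame}

We list the remaining hypotheses, describe the two algorithms, and then state and prove the theorem.

\subsection{Assumptions}

\begin{assumption}[Spaces]\label{A2}
The space $\X_1$ is reflexive and embeds continuously into a Banach space $\X_0$. Each class $\NN(N,L,r)$ lies in $\X_1$ and is compact in $\X_0$.
\end{assumption}

\begin{assumption}[Forward operator]\label{A3}
The map $A:\X_A\to\Y$ acts between Banach spaces, and:
\begin{enumerate}
\item[(i)] $\X_1$ embeds continuously into $\X_A$;
\item[(ii)] if a bounded sequence satisfies $f_n\rightharpoonup f$ in $\X_1$, then $A(f_n)\rightharpoonup A(f)$ in $\Y$;
\item[(iii)] $f^\dagger$ is the only solution of \eqref{eq:op} in $\X_1$;
\item[(iv)] for some $\theta\in(0,1]$ and $L_A,\eta>0$, we have $\|A(f)-g\|_{\Y}\le L_A\|f-f^\dagger\|_{\X_1}^\theta$ whenever $\|f-f^\dagger\|_{\X_1}\le\eta$.
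\end{enumerate}
\end{assumption}

\begin{assumption}[Regularizer]\label{A4}
The functional $\R:\X_1\to[0,\infty]$ has these properties:
\begin{enumerate}
\item[(i)] it is sequentially weakly lower semicontinuous;
\item[(ii)] $\R(f)\to\infty$ as $\|f\|_{\X_1}\to\infty$;
\item[(iii)] it is finite at some point of each class $\NN(N,L,r)$;
\item[(iv)] Assumption~\ref{A1} holds for $f^\dagger$ with approximants $\phi_{N,L}$ such that $\R(\phi_{N,L})\le C_{f^\dagger}$, for one constant $C_{f^\dagger}>0$.
\end{enumerate}
\end{assumption}

These hypotheses give the following classical fact. Its short proof is in Appendix~\ref{app}.

\begin{lemma}[Minimizing sequences]\label{lem}
Let $S\subset\X_1$ be weakly closed, $y\in\Y$ and $\beta\ge0$. Put $F(f)=\|A(f)-y\|_{\Y}+\beta\R(f)$, omitting the last term if $\beta=0$. Suppose that $f_n\in S$, $F(f_n)\to\inf_SF$ and $\sup_n\R(f_n)<\infty$. Then $F$ has a minimizer on $S$. If the minimizer is unique, $f_n$ converges weakly to it.
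\end{lemma}

\subsection{Expanding neural network regularization algorithms}

Extend the error profile by setting $\overline\E_{N,L}=\E_{N,L}$ for $(N,L)\ge(N_{\min},L_{\min})$, and $\overline\E_{N,L}=\E_{N_{\min},L_{\min}}$ otherwise. The extension is again nonincreasing in each index. Fix $c_0>0$ and $\tau>1$, and define
\[
\beta_{N,L}=c_0\overline\E_{N,L}^{\,\theta},\qquad
J^\delta_{N,L}(f)=\|A(f)-g^\delta\|_{\Y}+\beta_{N,L}\R(f).
\]
Call $(N,L)$ \emph{admissible} if $(N,L)\ge(N_{\min},L_{\min})$ and $\E_{N,L}\le\eta$.

To each $\delta>0$ is assigned a target architecture $(\Nt,\Lt)\ge(N_{\min},L_{\min})$ with
\begin{equation}\label{eq:target}
q_0\E_\delta\le\E_{\Nt,\Lt}\le\E_\delta,\qquad
\E_\delta=\min\Bigl\{\Bigl(\frac{(\tau-1)\delta}{2L_A}\Bigr)^{1/\theta},
\Bigl(\frac{(\tau-1)\delta}{2c_0C_{f^\dagger}}\Bigr)^{1/\theta},\ \eta\Bigr\},
\end{equation}
where $q_0\in(0,1]$ is fixed. Width and depth grow along nondecreasing unbounded sequences $(N_k)_{k\ge1}$ and $(L_k)_{k\ge1}$ in $\mathbb N^+$. Write
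\[
k_N^*=\min\{k:N_k\ge\Nt\},\qquad k_L^*=\min\{k:L_k\ge\Lt\},\qquad k^*=\max\{k_N^*,k_L^*\}.
\]
The dependence of the target and of these indices on $\delta$ is suppressed.

\medskip\noindent\textbf{Case I (Known radius).}
Here a nondecreasing function $r_{\max}$ is given such that $\phi_{N,L}\in\NN(N,L,r_{\max}(N,L))$ for all $(N,L)\ge(N_{\min},L_{\min})$.

\begin{algo}\label{alg1}
For $k=1,2,\dots$, take a minimizer $f$ of $J^\delta_{N_k,L_k}$ over $\NN(N_k,L_k,r_{\max}(N_k,L_k))$. Return $f$ as soon as $(N_k,L_k)$ is admissible and $\|A(f)-g^\delta\|_{\Y}\le\tau\delta$.
\end{algo}

\noindent\textbf{Case II (Unknown radius).}
Here positive radii $r_k^{\rm I}$ and $r_j^{\rm II}$ are prescribed, with $r_j^{\rm II}\uparrow\infty$.

\begin{algo}\label{alg2}
In Phase~I, minimize $J^\delta_{N_k,L_k}$ over $\NN(N_k,L_k,r_k^{\rm I})$ for $k=1,\dots,k^*$. In Phase~II, keep $k=k^*$ and minimize $J^\delta_{\Nt,\Lt}$ over $\NN(\Nt,\Lt,r_j^{\rm II})$ for $j=1,2,\dots$. In either phase, stop and return the current minimizer as soon as the minimum value is at most $\tau\delta$.
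\end{algo}

Minimizers may be chosen arbitrarily. We denote the output by $f^\delta$, the final architecture by $(N(\delta),L(\delta))$, and the final indices by $k(\delta)$ and $j(\delta)$.

\begin{assumption}[Expansion schedules]\label{A5}
There are $C_N,C_L\ge1$ and $q_{\rm sc}\in(0,1]$ such that:
\begin{enumerate}
\item[(i)] $(N_{k+1},L_{k+1})\le(C_NN_k,C_LL_k)$ for every $k$;
\item[(ii)] $N_k$ is constant for $k_N^*\le k\le k^*$, and $L_k$ is constant for $k_L^*\le k\le k^*$;
\item[(iii)] $\E_{C_NN,C_LL}\ge q_{\rm sc}\E_{N,L}$ for $(N,L)\ge(N_{\min},L_{\min})$.
\end{enumerate}
\end{assumption}

Noninteger subscripts in (iii) are rounded up. Because of (ii), the schedules may depend on $\delta$, but the constants $N_1,L_1,C_N,C_L,q_{\rm sc}$ do not. Since the schedules are unbounded, (i) forces $C_N,C_L>1$.

\subsection{Convergence analysis}

\begin{theorem}[{\cite[Theorem~3]{ZWZ}}]\label{thm}
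Let Assumptions~\ref{A1}--\ref{A5} hold. For each of Algorithms~\ref{alg1} and~\ref{alg2}, the following statements are true.
\begin{itemize}
\item[(a)] \textbf{Existence.} For all $\delta>0$, $N,L\in\mathbb N^+$ and $r>0$, the functional $J^\delta_{N,L}$ attains its minimum on $\NN(N,L,r)$.
\item[(b)] \textbf{Finite termination and architecture control.} For each $\delta>0$ the algorithm stops, with $k(\delta)\le k^*$, and with $j(\delta)<\infty$ if Phase~II is entered. Moreover,
\begin{equation}\label{eq:size}
N(\delta)\le\max\{N_1,C_N\Nt\},\qquad L(\delta)\le\max\{L_1,C_L\Lt\}.
\end{equation}
\item[(c)] \textbf{Convergence.} If $\delta_n\to0$, then $f^{\delta_n}\rightharpoonup f^\dagger$ in $\X_1$ and $A(f^{\delta_n})\to g$ in $\Y$. Also, $f^{\delta_n}\to f^\dagger$ in every Banach space $\X_2$ into which $\X_1$ embeds compactly.
\end{itemize}
\end{theorem}

The idea is to follow the weight $\beta_{N,L}$. At the target it is small enough, relative to $\delta$, to force a stop. The schedule overshoots the target by at most a fixed factor, so for small $\delta$ the final weight is still at least a fixed multiple of $\delta$. This keeps $\R(f^\delta)$ bounded.

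\begin{proof}
Put $\kappa=2\max\{L_A/c_0,C_{f^\dagger}\}$ and
\[
b_\delta=c_0\E_\delta^\theta=\min\{(\tau-1)\delta/\kappa,\ c_0\eta^\theta\}.
\]
If $(N,L)$ is admissible and $\phi_{N,L}\in\NN(N,L,r)$, then Assumptions~\ref{A3}(iv) and~\ref{A4}(iv) give
\begin{equation}\label{eq:up}
\inf_{\NN(N,L,r)}J^\delta_{N,L}\le J^\delta_{N,L}(\phi_{N,L})
\le\delta+L_A\E_{N,L}^\theta+C_{f^\dagger}\beta_{N,L}\le\delta+\kappa\beta_{N,L}.
\end{equation}
For $m\in\mathbb N^+$, monotonicity of $\overline\E$, $m$ applications of Assumption~\ref{A5}(iii), and \eqref{eq:target} give
\begin{equation}\label{eq:low}
\beta_{N,L}\ge(q_{\rm sc}^mq_0)^\theta b_\delta
\qquad\text{whenever }(N,L)\le(C_N^m\Nt,C_L^m\Lt).
\end{equation}

\textbf{(a) Existence.}
Every pair $(N,L)$ is covered by \eqref{eq:low} for some $m$, so $\beta_{N,L}>0$. The infimum of $J^\delta_{N,L}$ over $S=\NN(N,L,r)$ is finite by Assumption~\ref{A4}(iii). Hence $\R\le J^\delta_{N,L}/\beta_{N,L}$ is bounded along some minimizing sequence. The set $S$ is compact in $\X_0$, hence weakly compact and weakly closed there. As the embedding is weakly continuous, $S$ is weakly closed in $\X_1$. Lemma~\ref{lem} gives a minimizer.

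\smallskip
\textbf{(b) Finite termination and architecture control.}
By \eqref{eq:target}, every $(N,L)\ge(\Nt,\Lt)$ is admissible and satisfies $\kappa\beta_{N,L}\le\kappa b_\delta\le(\tau-1)\delta$. If the search class at such an architecture contains $\phi_{N,L}$, then the minimum is at most $\tau\delta$ by \eqref{eq:up}, and either stopping test is passed. This is the situation at $k=k^*$ in Algorithm~\ref{alg1}, and for all large $j$ in Phase~II of Algorithm~\ref{alg2}. Thus both algorithms stop, with $k(\delta)\le k^*$.

By Assumption~\ref{A5}(i)--(ii), up to stage $k^*$ the width can increase only from a value below $\Nt$, and then by a factor of at most $C_N$. So it never exceeds $\max\{N_1,C_N\Nt\}$. The depth is bounded in the same way, and Phase~II uses the target itself. This proves \eqref{eq:size}.

\smallskip
\textbf{(c) Convergence.}
Fix $m\ge1$ with $C_N^m\ge N_1$ and $C_L^m\ge L_1$. By \eqref{eq:size} and \eqref{eq:low}, the final weight $\beta$ is at least $qb_\delta$, where $q=(q_{\rm sc}^mq_0)^\theta$ does not depend on $\delta$. The final objective value is at most $\tau\delta+\kappa\beta$: Algorithm~\ref{alg1} stops only where \eqref{eq:up} applies, and Algorithm~\ref{alg2} only at a value at most $\tau\delta$. Both stop with residual at most $\tau\delta$. Therefore
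\begin{equation}\label{eq:final}
\|A(f^\delta)-g\|_{\Y}\le(\tau+1)\delta,\qquad
\R(f^\delta)\le\kappa+\frac{\tau\delta}{\beta}
\le\kappa+\frac{\tau}{q}\max\Bigl\{\frac{\kappa}{\tau-1},\frac{\delta}{c_0\eta^\theta}\Bigr\}.
\end{equation}
If $\delta_n\to0$, then $A(f^{\delta_n})\to g$ and $\R(f^{\delta_n})$ is bounded. So $(f^{\delta_n})$ is a minimizing sequence for $\|A(\cdot)-g\|_{\Y}$, whose only minimizer on $\X_1$ is $f^\dagger$. Lemma~\ref{lem}, with $S=\X_1$, $y=g$ and weight zero, gives $f^{\delta_n}\rightharpoonup f^\dagger$. A compact embedding into $\X_2$ turns this into norm convergence.
\end{proof}

\begin{remark}[The role of $m$]
The proof in \cite{ZWZ} applies Assumption~\ref{A5}(iii) once, after dropping $N_1$ and $L_1$ from \eqref{eq:size} for small $\delta$. That step is justified when both target sizes tend to infinity. However, \eqref{eq:target} allows one of them to stay bounded if the profile decays in each variable separately. Inequality \eqref{eq:low} covers this case. It also proves $\beta_{N,L}>0$, which is used tacitly in \cite{ZWZ} although Assumption~\ref{A1} permits $\E_{N,L}=0$.
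\end{remark}

\begin{remark}[Algorithm~\ref{alg1} without freezing]
Suppose that the profile is positive and the schedules do not depend on $\delta$. Then Algorithm~\ref{alg1} terminates and satisfies (c) without Assumption~\ref{A5}(ii) and without a target. To see this, inspect the last rejected stage, as is usual for the sequential discrepancy principle \cite{AHM}.

Write $\beta_k=\beta_{N_k,L_k}>0$, and let $k_0$ be the first admissible stage. Minimizers exist as in (a), all later stages are admissible, and $\beta_k\to0$. By \eqref{eq:up}, the algorithm stops at some $k\ge k_0$. If $k>k_0$, rejection of stage $k-1$ and \eqref{eq:up} give $\tau\delta<\delta+\kappa\beta_{k-1}$, while Assumption~\ref{A5}(i) and (iii) give $\beta_k\ge q_{\rm sc}^\theta\beta_{k-1}$. In all cases,
\[
\beta_k\ge\min\{\beta_{k_0},\ q_{\rm sc}^\theta(\tau-1)\delta/\kappa\}.
\]
Thus $\delta/\beta$ in \eqref{eq:final} stays bounded as $\delta\to0$, and the proof of (c) ends as before.
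\end{remark}

\section{Conclusions}\label{sec:concl}

We have derived the regularization theorem for expanding deep networks from the upper bound \eqref{eq:up}, the lower bound \eqref{eq:low}, and one lemma on minimizing sequences. The proof uses only three properties of the network classes: they are weakly closed, $\R$ is finite somewhere on each, and they contain the approximants $\phi_{N,L}$ at the radius $r_{\max}(N,L)$ in Case~I and at all large radii in Case~II. It therefore applies to any other family of search sets with these properties.

\appendix
\section{Proof of Lemma~\ref{lem}}\label{app}

\begin{proof}
By Assumption~\ref{A4}(ii), the sequence $(f_n)$ is bounded in the reflexive space $\X_1$. Each of its subsequences therefore has a further subsequence with a weak limit $f$, and $f\in S$. By Assumptions~\ref{A3}(ii) and~\ref{A4}(i) and the weak lower semicontinuity of the norm,
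\[
F(f)\le\lim_nF(f_n)=\inf_SF.
\]
So $f$ is a minimizer. If the minimizer is unique, all these limits coincide, and hence the whole sequence converges weakly to it.
\end{proof}

\end{document}
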